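# Surplus Particles Slow Down Wasserstein Gradient Descent over Variational Parameter Space: Sharp Local Rates for Gaussian-Mixture Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixture variational inference (VI) can be carried out by preconditioned Wasserstein gradient descent on Gaussian particles, with mirror descent on their weights. The known guarantee is an $O(1/n)$ bound on the smallest squared gradient in $n$ iterations. We determine how far it can be improved near a minimizer when the target is a finite mixture from the variational family, gradients are exact, and the step size is a small constant. Let $m\ge2$ be the largest number of particles that the minimizer places on one target component. Every neighborhood of the minimizer contains an open set of initializations from which the KL divergence decays as $\Theta(n^{-2m/(2m-1)})$ and the parameter error as $\Theta(n^{-1/(4m-2)})$. This holds in every dimension, for diagonal or full covariances, for every smooth preconditioner, and with or without the weight update. No nearby initialization is slower, provided that the weights are fixed, or the target is one Gaussian, or the minimizer's weights avoid a null set. The same local rates hold for population EM.

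## 1 Introduction

Bayesian computation often replaces a posterior by the closest member of a tractable family, as measured by the Kullback–Leibler (KL) divergence. Gaussian mixtures are a common choice of family, and they can be fitted with natural gradients (Lin et al., 2019) or Bures–Wasserstein gradients (Lambert et al., 2022).

Nguyen, Sakurai and Mamitsuka (2025), henceforth NSM, treat each component as a particle in the space of variational parameters. Their particles follow a preconditioned Wasserstein gradient, and the weights follow mirror descent. One particle gives black-box or natural-gradient VI, depending on the preconditioner. Their convergence statement is that the smallest squared gradient among $n$ iterates is $O(1/n)$.

With one particle and a Gaussian target from the family, exact-gradient updates converge linearly near the solution. This leads to our question: how much of that speed survives when particles are added, and can the preconditioner or the weight update recover what is lost? We answer it for targets that the mixture can represent exactly, using exact gradients and small constant steps.

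Our contributions are as follows.

First, we prove a *lower bound that depends only on the number of particles sharing a component*. If the largest such number at a minimizer is $m\ge2$, then the KL divergence is of order $n^{-2m/(2m-1)}$ from an open set of initializations. Neither a smooth preconditioner nor the weight update changes the exponent, which tends to $1$ as $m$ grows.

Second, we prove a *matching local upper bound*. It holds for fixed weights, for a single Gaussian target, and otherwise for almost all weights of the minimizer. For a single Gaussian target with fixed weights, it holds from every initialization.

## 2 Related Work

We recall the particle updates, then discuss overparameterized mixtures and the gradient inequalities on which our proofs build.

### 2.1 Particle Updates for Mixture VI

Let $\Omega$ be the set of pairs $\lambda=(\mu,\Sigma)$ with $\mu\in\mathbb R^d$ and $\Sigma\succ0$. Throughout, $\Sigma$ is either restricted to be diagonal or left unrestricted. Write $q(z|\lambda)=\mathcal N(z|\mu,\Sigma)$. A *state* $x=(a_k,\lambda_k)_{k\le K}$ has positive weights summing to one, and defines

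$$\rho=\sum_k a_k\delta_{\lambda_k},\qquad q_x=\sum_k a_k\,q(\cdot|\lambda_k),\qquad \mathcal L(x)=\mathrm{KL}(q_x\|\pi).$$

Up to an additive constant, the first variation is $\delta\mathcal L(\rho)(\lambda)=\mathbb E_{z\sim q(\cdot|\lambda)}\log(q_x/\pi)(z)$. The updates of NSM are

$$\lambda_{k,n+1}=\lambda_{k,n}-\eta\,\mathbf C(\lambda_{k,n})\nabla\delta\mathcal L(\rho_n)(\lambda_{k,n}),\tag{1}$$

$$a_{k,n+1}\propto a_{k,n}\exp\big(-\eta\,\delta\mathcal L(\bar\rho_n)(\lambda_{k,n+1})\big),\tag{2}$$

where $\bar\rho_n$ has the new positions and the old weights. We allow (1) to be written in any smooth coordinates on $\Omega$, with any smooth positive-definite $\mathbf C$. Their GFlowVI uses the identity, and their NGFlowVI uses the inverse Fisher matrix.

We study (1) and (2) with exact expectations, as the theory in NSM does. Their coordinate formulas also use Monte Carlo samples and contain an extra term, obtained by differentiating $q_x$ inside the first variation. We cover neither feature.

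Huix et al. (2024) prove an $O(1/n)$ stationarity bound for equal weights and a fixed covariance. Lambert et al. (2022) and Petit-Talamon et al. (2025) give linear rates for flows of a single Gaussian toward the best approximation of a strongly log-concave target.

### 2.2 Overparameterized Gaussian Mixtures

The closest results concern likelihood maximization. Dwivedi et al. (2020) analyze EM for a symmetric two-component mixture with one shared variance, fitted to a Gaussian. In one dimension their population recursion has parameter error of order $n^{-1/6}$, which is our exponent at $m=2$.

With known covariances, Xu et al. (2024) and Zhou et al. (2025) prove global sublinear upper bounds for gradient EM. Wang et al. (2026) obtain local linear convergence by inserting Polyak steps, which lie outside the class of methods considered here. Our bounds are two-sided and allow any number of components, each with its own learned covariance.

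Ho and Nguyen (2016) related overfitted location–scale mixtures to a system of polynomial equations. Zhang and Zhang (2026) proved their conjecture that its order is $2m$. That order describes how flat the objective can be. It does not say whether an algorithm remains in the flattest region, which is the main issue below.

### 2.3 Gradient Inequalities

Deriving upper bounds from a Łojasiewicz inequality is standard (Absil et al., 2005; Attouch and Bolte, 2009). Adams and Simon (1988) construct slowly converging solutions from the leading homogeneous term of a reduced functional. Our objective has many nested orders of degeneracy, so we argue differently.

We track the ratio of the objective to a power of the distance, an idea from Kurdyka, Mostowski and Parusiński (2000). We control this ratio by bounding a set of near-critical values, in the spirit of Yomdin (1983).

## 3 Main Results

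### 3.1 Exact Fits and Descent Sequences

Let the target be

$$\pi=\sum_{i=1}^{K_0}p_i\,q(\cdot|\lambda_i^*),$$

with $p_i>0$ and distinct $\lambda_i^*\in\Omega$. An *exact fit* is a state $x^*$ with $q_{x^*}=\pi$.

Distinct Gaussians are linearly independent. An exact fit therefore partitions the particles into groups $I_1,\dots,I_{K_0}$, where group $I_i$ sits at $\lambda_i^*$ and has total weight $p_i$. Its *multiplicity* is

$$m=\max_i|I_i|\le K-K_0+1.$$

The weights are either *learned* or *fixed* at those of $x^*$. Gradients, neighborhoods and open sets always refer to the variables being updated.

Given $b,B>0$, we call $(x_n)$ a *descent sequence on* $\mathcal U$ if the following hold whenever $x_n\in\mathcal U$:

**(D1)** $\mathcal L(x_{n+1})\le\mathcal L(x_n)-b\,|\nabla\mathcal L(x_n)|^2$.

**(D2)** $|x_{n+1}-x_n|\le B\,|\nabla\mathcal L(x_n)|$.

Near an exact fit, a smooth change of coordinates changes only $b$ and $B$.

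**Proposition 1.** *For every compact set $\mathcal K$ of states there is $\eta_0>0$ such that, for each $\eta\in(0,\eta_0]$, update (1), with or without (2), generates descent sequences on $\mathcal K$. The constants $b,B$ do not depend on the initialization.*

The proof is in Appendix A. Conditions (D1) and (D2) also allow uniformly conditioned preconditioners that vary with time or couple the particles.

### 3.2 Lower Bound

**Theorem 2** (Slow convergence from an open set). *Let $x^*$ be an exact fit of multiplicity $m\ge2$, with learned or fixed weights. Fix a neighborhood $\mathcal U$ of $x^*$ and constants $b,B$. There is a nonempty open set $\mathcal O\subset\mathcal U$ such that every descent sequence on $\mathcal U$ starting in $\mathcal O$ converges to an exact fit $x_\infty$, and as $n\to\infty$,*

$$\mathcal L(x_n)\asymp n^{-\frac{2m}{2m-1}},\qquad |x_n-x_\infty|\asymp n^{-\frac1{4m-2}},\qquad \min_{\nu\le n}|\nabla\mathcal L(x_\nu)|^2\asymp n^{-2-\frac1{2m-1}}.\tag{3}$$

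Here $\asymp$ hides positive constants independent of $n$. The proof is in Appendix F.

**Remark 1.** With fixed weights, $|\nabla\mathcal L|^2$ is locally comparable to the stationarity measure of NSM. Their update on distributions reduces to (1) when $\rho_0$ is atomic. Letting $K$ grow shows that, even for $\pi=\mathcal N(0,1)$, no $\varepsilon>0$ gives a KL bound $O(n^{-1-\varepsilon})$ or a stationarity bound $O(n^{-2-\varepsilon})$ for all initial distributions and small steps.

### 3.3 Matching Upper Bound

**Theorem 3** (No nearby initialization is slower). *Let $x^*$, $m$, $\mathcal U$, $b$ and $B$ be as in Theorem 2. Assume one of the following:*

1. *The weights are fixed.*
2. *The target is a single Gaussian.*
3. *The weights of $x^*$ lie outside a closed null subset of the weights compatible with its partition. This subset depends only on the family, the target and the partition.*

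*Then every descent sequence on $\mathcal U$ starting sufficiently close to $x^*$ converges to an exact fit and satisfies the three upper bounds in (3).*

The proof is in Appendix E. For one Gaussian, the restriction on the initialization can be removed.

**Corollary** (Gaussian target). *Let $K_0=1$ and $K\ge2$, and fix any positive weights. From every initialization, update (1) with sufficiently small $\eta$ satisfies $\mathcal L(x_n)=O(n^{-2K/(2K-1)})$. For each sufficiently small $\eta$, this order is attained on a nonempty open set of initializations.*

Sublinear convergence is not confined to the set $\mathcal O$.

**Proposition 4.** *Suppose that the iterates of (1), with or without (2), converge to an exact fit. If two particles with the same limit are distinct at every iteration, then $\limsup_n n^2\mathcal L(x_n)>0$.*

Particles that start distinct remain so while the iterates stay close enough to the exact fit. Section 4 shows that the exponent $2$ cannot be lowered. Our argument also applies to likelihood maximization.

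**Corollary** (EM). *Theorems 2 and 3 remain true for $\mathcal L(x)=\mathrm{KL}(\pi\|q_x)$. For this objective, population EM with learned weights, means and covariances generates descent sequences near every exact fit.*

Proposition 4 and both corollaries are proved in Appendix G.

### 3.4 Geometry near an Exact Fit

The theorems rest on three lemmas, proved in Appendices B–D. Define polynomials $H_j$, for $j\in\mathbb N^d$, by

$$\exp\big(u^\top t+\tfrac12t^\top Vt\big)=\sum_jH_j(u,V)\,t^j.$$

They satisfy $H_j(su,s^2V)=s^{|j|}H_j(u,V)$. When $d=1$ we write $v$ for $V$.

**Lemma 5** (Moment map). *Let $d=1$, $m\ge2$ and $w_1,\dots,w_m>0$. Define $\mathbf M:\mathbb R^{2m}\to\mathbb R^{2m}$ by $M_j=\sum_kw_kH_j(u_k,v_k)$ for $1\le j\le2m$.*

*(a) $\mathbf M$ vanishes only at the origin.*

*(b) The equation $\mathbf M=(0,\dots,0,-1)$ has a solution, and every solution has $u\ne0$.*

Part (a) is the rigidity statement of Zhang and Zhang (2026). We include a short proof because it also gives (b), which we need for prescribed weights.

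Near $x^*$, write for $k\in I_i$

$$a_k=(p_i+e_i)w_k,\qquad \sum_{k\in I_i}w_k=1,\qquad \lambda_k=\lambda_i^*+(u_k,V_k).$$

Set $y=(e,u,V)$ and $r=|y|$. Then $x=(w,y)$ are local Euclidean coordinates, and the exact fits are the points with $y=0$. With fixed weights, $e=0$ and the space of $w$ is a single point. Below, $c$ and $C$ are positive constants that may change from line to line.

**Lemma 6** (Polynomial model). *Let $m\ge2$. There is a polynomial $P(w,y)\ge0$ with $P(w,0)=0$, determined by the family, the target and the partition, such that near $x^*$:*

*(a) $|\mathcal L-P|\le CP^{3/2}$, $\ |\nabla\mathcal L-\nabla P|\le CP$, and $|\nabla\mathcal L|\le C\sqrt P$.*

*(b) $P\ge c\,r^{4m}$.*

*(c) There is $A_0$ such that, for each $w$ near $w^*$, some arbitrarily small $y\ne0$ satisfy $P\le A_0r^{4m}$.*

Thus the objective has a valley of order exactly $4m$. The next lemma surrounds it by a shell on which the gradient is as steep as we require.

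**Lemma 7** (Steep shell). *Let $P(w,y)\ge0$ be any polynomial with $P(w,0)=0$, where $w\in\mathbb R^s$ and $s\ge0$. Put $r=|y|$.*

*(a) For every $w_0$ outside a closed semialgebraic set of dimension less than $s$, we have $r|\nabla_yP|\ge P/2$ near $(w_0,0)$. The exceptional set is empty if $s=0$.*

*(b) Let $\ell$ be a positive integer, let $A_0,\Lambda>0$, and let $W\subset\mathbb R^s$ be nonempty and open. There are $w_0\in W$ and $A_2>A_1>A_0$ such that, near $(w_0,0)$,*

$$A_1r^\ell\le P\le A_2r^\ell\quad\Longrightarrow\quad r|\nabla_yP|\ge\Lambda P.$$

For large $\Lambda$, a descent step in this shell cannot increase $\mathcal L/r^\ell$. A sequence that starts inside the valley therefore stays inside.

## 4 Examples

**An explicit valley.** Let $\pi=\mathcal N(0,1)$, and let $(\xi_k,a_k)$ be its $K$-point Gauss–Hermite rule. Take the components $\mathcal N(s\xi_k,1-s^2)$. The moments $M_1,\dots,M_{2K-1}$ vanish, and $M_{2K}=-s^{2K}K!/(2K)!$. Hence

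$$\mathcal L\sim\tfrac12\binom{2K}{K}^{-1}s^{4K}\qquad(s\to0).$$

The means are spread over a distance of order $s$, and the reduced variances hide almost all of that spread.

**Rates for small particle counts.** The last two rows below use the sizes of the first synthetic experiment in NSM, with learned weights and target components in $\Omega$. The entries are the asymptotic rates of Theorem 2, not predictions for a finite noisy run.

| $K_0$ | $K$ | Group sizes | KL divergence | Parameter error |
|---|---|---|---|---|
| 1 | 2 | 2 | $n^{-4/3}$ | $n^{-1/6}$ |
| 1 | 10 | 10 | $n^{-20/19}$ | $n^{-1/38}$ |
| 4 | 10 | 3, 3, 2, 2 | $n^{-6/5}$ | $n^{-1/10}$ |
| 4 | 10 | 7, 1, 1, 1 | $n^{-14/13}$ | $n^{-1/26}$ |

**Sharpness of Proposition 4.** Take $\pi=\mathcal N(0,1)$ and apply (1), with small $\eta$ and $\mathbf C=\mathbf I$, to the means and precisions. Start with zero means and distinct variances near $1$. By symmetry the means stay zero.

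Now $M_4=\frac18\sum_ka_kv_k^2$, so $\mathcal L\ge cr^4$ along the run. Lemma 8 and inequality (7) in Appendix E give $\mathcal L(x_n)=O(n^{-2})$.

## 5 Conclusions

Near an exact fit of multiplicity $m\ge2$, the exact-gradient updates of NSM converge at rate $n^{-2m/(2m-1)}$ from an open set. Under any condition of Theorem 3, this is the worst local rate. The preconditioner and the weight update can improve its constant, but a better exponent requires giving up (D1) or (D2), for example through long steps or by merging particles.

We do not show that the slowest rate holds for almost every initialization, and our constants are not explicit. We also leave open the exceptional weights in Theorem 3, limits in which a weight vanishes, and Monte Carlo gradients.

## Appendix A: Proof of Proposition 1

Every parameter derivative of $q_x\log(q_x/\pi)$ is bounded by $q_x$ times a polynomial in $z$, locally uniformly in $x$. Thus $\mathcal L$ is smooth. We have $\nabla_{\lambda_k}\mathcal L=a_k\nabla\delta\mathcal L(\rho)(\lambda_k)$, and $\nabla_a\mathcal L$ is the vector $(\delta\mathcal L(\rho)(\lambda_k))_k$ modulo constants.

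The position step changes $\nabla_a\mathcal L$ by $O(\eta|\nabla\mathcal L|)$. Expanding (2) therefore gives, uniformly on $\mathcal K$,

$$x_{n+1}=x_n-\eta\,\mathbf A(x_n)\nabla\mathcal L(x_n)+O\big(\eta^2|\nabla\mathcal L(x_n)|\big).\tag{4}$$

The matrix $\mathbf A$ has diagonal blocks $\mathbf C(\lambda_k)/a_k$ and, if the weights are learned, $\operatorname{diag}(a)-aa^\top$. It is uniformly positive definite on the tangent space of the states.

For small $\eta$, the step stays in a compact neighborhood of $\mathcal K$. Then (4) gives (D2), and Taylor's formula gives (D1). The same proof covers any update of the form (4), including multiplicative updates of the precisions. ∎

## Appendix B: Proof of Lemma 5

We count zeros under the heat flow. This method goes back to Sturm and was applied to Gaussian mixtures by Kalai et al. (2010). Note that $\partial_uH_j=H_{j-1}$ and $\partial_vH_j=\frac12\partial_u^2H_j$.

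**Zero count.** Let $U=\sum_{j\le N}c_jH_j$ with real coefficients and $c_N\ne0$. We claim that $U=\partial_uU=0$ holds at no more than $N/2$ points of $\mathbb R^2$.

For each $v$, the polynomial $U(\cdot,v)$ has degree $N$ and the same leading coefficient. The generating function gives

$$U(u_0+u,v_0+v)=\sum_j\partial_u^jU(u_0,v_0)\,H_j(u,v).$$

If $u_0$ is a real zero of $U(\cdot,v_0)$ of multiplicity $s$, then locally uniformly in $\xi\in\mathbb C$,

$$\varepsilon^{-s}U(u_0+\varepsilon\xi,\,v_0\pm\varepsilon^2)\longrightarrow\partial_u^sU(u_0,v_0)\,H_s(\xi,\pm1).$$

The polynomial $s!H_s(\xi,-1)$ is the Hermite polynomial $\mathrm{He}_s$, which has $s$ simple real zeros. Multiplying these by $\sqrt{-1}$ gives the zeros of $H_s(\xi,1)$.

By Hurwitz's theorem and conjugation symmetry, the $s$ zeros near $u_0$ are simple for $v\ne v_0$ near $v_0$. All are real for $v<v_0$, and exactly $s\bmod2$ are real for $v>v_0$. Nonreal zeros of $U(\cdot,v_0)$ remain nonreal nearby.

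The values of $v$ with a multiple real zero thus form a locally finite set. As $v$ increases, the number of real zeros is constant between these values and falls by at least two for each multiple real zero. It lies between $0$ and $N$, which proves the claim.

**The Jacobian.** Consider any $J$ distinct points $(u_k,v_k)$ with positive weights. The Jacobian of $(M_1,\dots,M_{2J})$ at these points is nonsingular.

Otherwise some nonzero $G=\sum_{j=1}^{2J}c_jH_j$ has $\partial_uG=\partial_vG=0$ at all $J$ points. Then $U=\partial_uG$ is nonzero, has degree at most $2J-1$, and satisfies $U=\partial_uU=0$ at $J$ points. This contradicts the zero count.

**Part (a).** Suppose $\mathbf M=0$. Merge equal points to obtain $J\le m$ distinct ones. Homogeneity gives

$$\sum_k(u_k\partial_{u_k}+2v_k\partial_{v_k})M_j=jM_j=0\qquad(1\le j\le2J).$$

Since the Jacobian is nonsingular, $(u,2v)=0$.

**Part (b).** By (a) and homogeneity, $\mathbf M$ is proper. Let $\Delta$ be the set where two of the $m$ points coincide. Then $\mathbf M(\Delta)$ is closed and semialgebraic of dimension at most $2m-2$. Its complement $Y$ is therefore connected and dense.

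The image of $\mathbf M$ meets $Y$, because the inverse function theorem gives it an interior point. Its intersection with $Y$ is open by the same theorem, and closed in $Y$ by properness. So the image contains $Y$ and, being closed, is all of $\mathbb R^{2m}$.

Finally, suppose that a solution has $u=0$. Then $M_4=\frac18\sum_kw_kv_k^2$. For $m=2$ this cannot equal $-1$. For $m\ge3$, the equation $M_4=0$ forces $v=0$, contradicting $M_{2m}=-1$. ∎

## Appendix C: Proof of Lemma 6

Set $M_{i,0}=e_i$, and $M_{i,j}=\sum_{k\in I_i}a_kH_j(u_k,V_k)$ for $j\ne0$. With all function norms taken under $\pi$, define

$$\phi_{i,j}=\frac{(-\partial_z)^jq(\cdot|\lambda_i^*)}{\pi},\qquad \hat h=\sum_i\sum_{|j|\le8m}M_{i,j}\phi_{i,j},\qquad P=\tfrac12\|\hat h\|_2^2.$$

Each $\phi_{i,j}$ has polynomial growth, so $P$ is a well-defined polynomial in $(w,y)$.

The $\phi_{i,j}$ are linearly independent. Indeed, a sum of nonzero polynomials times distinct Gaussians cannot vanish, as one sees by comparing growth along a generic line. Writing $M$ for the vector of coefficients, we obtain

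$$P\asymp|M|^2,\qquad\|\hat h\|_4\le C\sqrt P.\tag{5}$$

**Part (b).** Suppose $M_{i,j}=0$ for $1\le|j|\le2m$. For any $t\in\mathbb R^d$, apply Lemma 5(a) to the points $(u_k^\top t,\,t^\top V_kt)$, $k\in I_i$, splitting a weight if the group has fewer than $m$ members. It follows that $u_k=0$ and $V_k=0$ for all $k\in I_i$.

Put $\delta_i=\max_{k\in I_i}(|u_k|+|V_k|^{1/2})$, which we may assume is at most $1$. Homogeneity and compactness give $|M|\ge c\,\delta_i^{2m}$, uniformly for weights near those of $x^*$. Also $|M|\ge|e|$ and $r\le C(|e|+\max_i\delta_i)$. Hence $P\ge cr^{4m}$.

**Part (a).** For any $\varepsilon>0$, the following holds on a small enough neighborhood of $x^*$. The ratio $\pi/q_x$, and the parameter derivatives of $q(\cdot|\lambda_k)/\pi$ up to order $4m+1$, are bounded by $Ce^{\varepsilon|z|^2}$. Choose $\varepsilon$ so that this bound lies in $L^4(\pi)$.

The Taylor series of $q(\cdot|\lambda_i^*+(u,V))$ in $(u,V)$ is

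$$\exp\big(-u^\top\partial_z+\tfrac12\partial_z^\top V\partial_z\big)q(\cdot|\lambda_i^*)=\sum_jH_j(u,V)(-\partial_z)^jq(\cdot|\lambda_i^*).$$

The terms with $|j|\le8m$ contain every monomial of degree at most $4m$. Put $h=q_x/\pi-1$. Taylor's theorem and (b) give

$$\|h-\hat h\|_4+\|\nabla_x(h-\hat h)\|_4\le Cr^{4m}\le CP.\tag{6}$$

In particular, $\|h\|_4\le C\sqrt P$ and $\|\nabla_xh\|_4\le C$.

We have $\mathcal L=\int\Phi(h)\,d\pi$ with $\Phi(h)=(1+h)\log(1+h)-h$. With $\omega=\max(1,\pi/q_x)$,

$$|\Phi'(h)-h|\le\omega h^2,\qquad|\Phi(h)-h^2/2|\le\omega|h|^3.$$

Hölder's inequality now gives

$$\big|\mathcal L-\tfrac12\|h\|_2^2\big|\le CP^{3/2},\qquad\Big|\nabla\mathcal L-\int h\,\nabla_xh\,d\pi\Big|\le CP.$$

The second estimate implies $|\nabla\mathcal L|\le C\sqrt P$. Replacing $h$ by $\hat h$ through (6) proves the other two claims.

**Part (c).** Choose a group of size $m$, and let $(\bar u,\bar v)$ solve Lemma 5(b) for its relative weights. As these weights range over a compact neighborhood, all such solutions form a compact set, by Lemma 5(a) and homogeneity. Hence $|\bar u|\ge c$ and $|\bar u|+|\bar v|\le C$ uniformly.

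Let $\mathbf e$ be the first coordinate vector of $\mathbb R^d$. In the chosen group, put

$$u_k=s\bar u_k\mathbf e,\qquad V_k=s^2\bar v_k\mathbf e\mathbf e^\top,$$

and set the other coordinates of $y$ to zero. These covariance perturbations are diagonal, so both families allow them.

All $M_{i,j}$ with $|j|<2m$ vanish. For small $s>0$ we get $P\le Cs^{4m}$ and $r\ge cs$, as required. ∎

## Appendix D: Proof of Lemma 7

We use the following standard facts about semialgebraic sets (Bochnak et al., 1998; van den Dries, 1998).

- A projection of a semialgebraic set is semialgebraic, and the projection has a semialgebraic section.
- For a semialgebraic family of maps of one real variable, there is an integer $n_0$ with the following property. The domain of each map splits into at most $n_0$ points and open intervals, and on each interval every coordinate is $C^1$ and monotone.
- The boundary of a semialgebraic subset of $\mathbb R^N$ has dimension less than $N$. For nonempty semialgebraic $T$, we have $\dim(\overline T\setminus T)<\dim T$.
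- Every point of $\overline T\setminus T$ is the endpoint of an analytic arc that otherwise lies in $T$.

**A dichotomy.** Let $S\subset\mathbb R^N\times(0,\infty)$ be semialgebraic, and let $T$ be its boundary within that half-space. The closed set $E=\{\zeta:(\zeta,0)\in\overline T\}$ has dimension less than $N$.

Each $\zeta\notin E$ has a ball $Z\ni\zeta$ and an $\varepsilon>0$ such that $Z\times(0,\varepsilon)$ misses $T$. This product is connected, so it is either contained in $S$ or disjoint from $S$. Call $\zeta$ *full* in the first case and *empty* in the second.

**Part (a).** For fixed $w$, the inequality holds for small $y$ by the argument of Bochnak and Łojasiewicz (1971), which we recall. If it failed, it would fail along an analytic arc with $|y(t)|\sim ct^\alpha$ and $P(w,y(t))\sim c't^\beta$. Here $\beta\ge\alpha$, because $P(w,0)=0$. The chain rule gives

$$\liminf_{t\to0}\ r|\nabla_yP|/P\ge\beta/\alpha\ge1,$$

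a contradiction.

Now apply the dichotomy to the set of $(w,r)$ for which some $y$ of norm $r$ violates the inequality. No $w$ is full, so every $w\notin E$ is empty.

**Part (b).** Let $S$ be the set of $(w,A,r)$, with $A,r>0$, for which some $y$ satisfies

$$|y|=r,\qquad P(w,y)=Ar^\ell,\qquad r|\nabla_yP(w,y)|<\Lambda P(w,y).$$

Choose such a $y=y(w,A,r)$ semialgebraically, and let $D$ be the dimension of $y$.

For fixed $(w,r)$, the fiber $S_{w,r}$ consists of at most $n_0$ points and intervals on which $A\mapsto y$ is $C^1$ with monotone coordinates. Each coordinate stays in $[-r,r]$, so each arc has length at most $2Dr$.

Differentiating $\log P=\log A+\ell\log r$ in $A$ gives $1/A\le(\Lambda/r)\,|\partial_Ay|$. Therefore

$$\int_{S_{w,r}}\frac{dA}{A}\le2n_0D\Lambda\qquad\text{for all }w,r.$$

Apply the dichotomy with $\zeta=(w,A)$. By Fubini's theorem, some $w_0\in W$ has $(w_0,A)\notin E$ for almost every $A$. If almost all points $(w_0,A)$ with $A>A_0$ were full, Fatou's lemma as $r\to0$ would give

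$$\int_{A_0}^\infty\frac{dA}{A}\le2n_0D\Lambda,$$

which is false. So $(w_0,A)$ is empty for some $A>A_0$. A small interval $[A_1,A_2]$ around $A$ has the required property. ∎

## Appendix E: Proof of Theorem 3

Write $\mathcal L_n=\mathcal L(x_n)$, $g_n=|\nabla\mathcal L(x_n)|$ and $r_n=r(x_n)$. We first record the standard Łojasiewicz argument.

**Lemma 8.** *Let $\ell>2$, and let $\mathcal V\subset\mathcal U$ be a neighborhood of an exact fit $\bar x$. Suppose that $\mathcal L\ge cr^\ell$ and $r|\nabla\mathcal L|\ge c\mathcal L$ at all iterates in $\mathcal V$. Then a descent sequence starting close enough to $\bar x$ stays in $\mathcal V$ and converges to an exact fit, with*

$$\mathcal L_n=O(n^{-\frac{\ell}{\ell-2}}),\qquad|x_n-x_\infty|=O(n^{-\frac1{\ell-2}}),\qquad\min_{\nu\le n}g_\nu^2=O(n^{-2-\frac2{\ell-2}}).$$

*Proof.* If $\mathcal L_n=0$, the sequence stops. Otherwise, while $x_n\in\mathcal V$, the hypotheses give $g_n\ge c\mathcal L_n^{1-1/\ell}$. By concavity, (D1) and (D2),

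$$\mathcal L_n^{1/\ell}-\mathcal L_{n+1}^{1/\ell}\ge\frac b\ell\,\mathcal L_n^{1/\ell-1}g_n^2\ge c\,|x_{n+1}-x_n|.$$

The distance traveled is thus at most $C\mathcal L_0^{1/\ell}$. If $x_0$ is close enough to $\bar x$, induction keeps the sequence in $\mathcal V$. It then converges, and $|x_n-x_\infty|\le C\mathcal L_n^{1/\ell}$.

With $\gamma=1-2/\ell$, convexity gives

$$\mathcal L_{n+1}^{-\gamma}-\mathcal L_n^{-\gamma}\ge\gamma b\,\mathcal L_n^{-\gamma-1}g_n^2\ge c.$$

This proves the first two bounds. Summing (D1) from $\lfloor n/2\rfloor$ to $n$ proves the third. ∎

Take $\ell=4m$. Lemma 6 gives $\mathcal L\ge cr^\ell$, so it remains to verify $r|\nabla\mathcal L|\ge c\mathcal L$ near $x^*$.

In cases 1 and 3, Lemma 7(a) applies at $w^*$, with $s=0$ in case 1. By Lemma 6(a), for small $r$,

$$r|\nabla\mathcal L|\ge(1/2-Cr)P\ge\mathcal L/4.$$

In case 2, consider the Ornstein–Uhlenbeck semigroup with invariant law $\pi$. It fixes the weights and sends $(u_k,V_k)$ to $(e^{-t}u_k,e^{-2t}V_k)$. By the Gaussian logarithmic Sobolev inequality (Gross, 1975), it multiplies $\mathrm{KL}(\cdot\|\pi)$ by at most $e^{-2t}$. Differentiating at $t=0$ gives $\langle\nabla_y\mathcal L,(u,2V)\rangle\ge2\mathcal L$. Thus, at every state,

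$$r\,|\nabla_y\mathcal L|\ge\mathcal L.\tag{7}$$

Lemma 8 completes the proof. ∎

## Appendix F: Proof of Theorem 2

Take $b,B$ to be the constants in the coordinates $(w,y)$. Put

$$\ell=4m,\qquad\Lambda=2\ell B/b,\qquad F=\mathcal L/r^\ell.$$

**Choice of the open set.** Choose a nonempty open set $W$ close to $w^*$ and disjoint from the exceptional set of Lemma 7(a). Take it close enough that $W\times\{0\}$ lies in the interior of $\mathcal U$ and of the neighborhood in Lemma 6. For fixed weights, $W=\{w^*\}$.

Apply Lemma 7(b) with $A_0$ from Lemma 6(c). This gives $w_0$, $A_1$ and $A_2$. Fix numbers $A_1<A_-<A_+<A_2$.

By Lemma 6(a), $\mathcal L/P\to1$ and $r|\nabla\mathcal L-\nabla P|/P\to0$ as $r\to0$. So there is a neighborhood $\mathcal V\subset\mathcal U$ of $(w_0,0)$ on which the hypotheses of Lemma 8 hold and

$$A_-\le F\le A_+\quad\Longrightarrow\quad r|\nabla\mathcal L|\ge\frac{\ell B}{b}\,\mathcal L.\tag{8}$$

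Put $\theta=\ell B|\nabla\mathcal L|/r$. If $F\le A_+$, Lemma 6(a) gives $\theta\le Cr^{2m-1}$. Shrink $\mathcal V$ so that

$$F\le A_+\quad\Longrightarrow\quad\theta\le\min\{1/2,\ 1-A_-/A_+\}.\tag{9}$$

By Lemma 8, descent sequences starting in a smaller open neighborhood $\mathcal V'$ of $(w_0,0)$ stay in $\mathcal V$ and satisfy the upper bounds in (3). Define

$$\mathcal O=\{x\in\mathcal V':\ r>0,\ F<A_+\}.$$

This set is open, and it is nonempty by Lemma 6(c).

**The iterates stay in the valley.** Suppose that $r_n>0$ and $F_n\le A_+$. By (D2), (9) and Bernoulli's inequality,

$$r_{n+1}\ge r_n(1-\theta_n/\ell)\ge r_n/2,\qquad r_{n+1}^\ell\ge r_n^\ell(1-\theta_n).$$

If $F_n<A_-$, then $\mathcal L_{n+1}\le\mathcal L_n$ and (9) give $F_{n+1}\le A_-/(1-\theta_n)\le A_+$.

If $F_n\ge A_-$, then (8) gives $bg_n^2\ge\theta_n\mathcal L_n$. By (D1), $\mathcal L_{n+1}\le(1-\theta_n)\mathcal L_n$, and so $F_{n+1}\le F_n$.

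By induction, every descent sequence starting in $\mathcal O$ satisfies

$$r_{n+1}\ge r_n/2>0,\qquad c\,r_n^\ell\le\mathcal L_n\le A_+r_n^\ell\qquad\text{for all }n.\tag{10}$$

**Travel through the valley is slow.** Since $r_n\to0$, we have $r_0\ge2r_n$ for all large $n$. Let $\nu<n$ be the last index with $r_\nu\ge2r_n$. By (10), $r_\nu\le2r_{\nu+1}<4r_n$.

Using (D2), the Cauchy–Schwarz inequality, (D1) and (10) in turn,

$$r_n\le r_\nu-r_n\le B\sum_{j=\nu}^{n-1}g_j\le B\sqrt{n\mathcal L_\nu/b}\le C\sqrt n\;r_n^{\ell/2}.$$

Hence $r_n\ge c\,n^{-1/(\ell-2)}$. The three lower bounds in (3) now follow from

$$\mathcal L_n\ge c\,r_n^\ell,\qquad|x_n-x_\infty|\ge r_n,\qquad\min_{j\le n}g_j\ge c\,\mathcal L_n^{1-1/\ell}.\qquad∎$$

## Appendix G: Proofs of Proposition 4 and the Corollaries

**Proposition 4.** Let the two particles converge to $\lambda_i^*$, and let $\Delta_n$ be their distance in the coordinates of (1). In the notation of Appendix C, for large $n$,

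$$\|\log(1+h)\|_2\le\|\omega\|_4\|h\|_4\le C\sqrt{\mathcal L_n}.$$

The first two parameter derivatives of $q(\cdot|\lambda)/\pi$ are bounded in $L^2(\pi)$ near $\lambda_i^*$. The vector field $\mathbf C\nabla\delta\mathcal L(\rho_n)$ is therefore $C\sqrt{\mathcal L_n}$-Lipschitz there. Both particles move in this field, so

$$\Delta_{n+1}\ge(1-C\sqrt{\mathcal L_n})\,\Delta_n.$$

This also shows that distinct particles cannot merge near the exact fit.

If $\mathcal L_n=o(n^{-2})$, multiplying these inequalities gives $\Delta_n\ge n^{-o(1)}$. But Lemma 6 gives $\Delta_n\le Cr_n\le C\mathcal L_n^{1/(4m)}=O(n^{-1/(2m)})$, a contradiction. ∎

**Gaussian target.** Since $q_x\ge a_kq(\cdot|\lambda_k)$ for each $k$,

$$\mathcal L(x)\ge\sum_ka_k\,\mathrm{KL}\big(q(\cdot|\lambda_k)\,\|\,\pi\big)-\log K.$$

With fixed weights, the set $\mathcal K=\{\mathcal L\le\mathcal L_0+1\}$ is therefore compact. Choose $\eta$ by Proposition 1. The iterates stay in $\mathcal K$, where $r$ is bounded, so (7) and (D1) give $\mathcal L_{n+1}\le\mathcal L_n-c\mathcal L_n^2$.

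Thus $\mathcal L_n\to0$, and the iterates converge to the unique exact fit, whose multiplicity is $K$. Theorems 3 and 2 give the two claims. ∎

**EM.** The forward divergence is $\int\Phi(h)\,d\pi$ with $\Phi(h)=h-\log(1+h)$. This function satisfies the two pointwise bounds used in Appendix C, so Lemma 6 holds with the same polynomial $P$.

The only other property of the reverse divergence used in Theorems 2 and 3 is (7). Locally and up to a constant, Lemma 6(a) transfers it first to $P$ and then to the forward divergence. Both theorems follow.

It remains to check (D1) and (D2) for EM. Let $T(z)$ be the sufficient statistic of the Gaussian family, let $\tau_k$ be the expectation parameter of particle $k$, and put $R_k=a_kq(\cdot|\lambda_k)/q_x$. The EM step is

$$a_k^+=\mathbb E_\pi R_k,\qquad\tau_k^+=\mathbb E_\pi[R_kT]/a_k^+.$$

The gradient of the forward divergence in the natural parameter of particle $k$ is $-a_k^+(\tau_k^+-\tau_k)$. Its gradient in the logits of the weights is $-(a^+-a)$. Hence $|x^+-x|\asymp|\nabla\mathcal L(x)|$ near an exact fit, which gives (D2).

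Finally, the usual Jensen bound for EM reads

$$\mathcal L(x)-\mathcal L(x^+)\ge\mathrm{KL}(a^+\|a)+\sum_ka_k^+\,\mathrm{KL}\big(q(\cdot|\lambda_k^+)\,\|\,q(\cdot|\lambda_k)\big)\ge c\,|x^+-x|^2,$$

which gives (D1). ∎
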